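# Four Axioms Force Volume Minimization in Label-Noise Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Under class-dependent label noise, the *transition matrix* can be learned only if something is assumed about the clean data. Anchor points suffice, and so do sufficiently scattered posteriors. In this paper, we ask where such relaxations end. We consider invertible, diagonally dominant transition matrices and all assumptions on the law of the clean class-posterior that treat the classes alike. We require that an assumption (1) identify the transition matrix, (2) remain true when instances are added, (3) exclude no open set of shapes for the convex hull of the posteriors, and (4) make the matrix depend continuously on the noisy hull. For every number of classes, we prove that there is a *mildest* such assumption: the probability simplex is the unique simplex of minimum volume enclosing the clean posteriors. The axioms mention no objective function, yet they force volume minimization. Under the mildest assumption, the transition matrix and the classifier can be learned consistently. With three or more classes, no assumption satisfying the first three axioms is invariant to the class priors.

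## 1 Introduction

Large datasets are often labeled cheaply, and cheap labels are often wrong. If the noise depends only on the class, it is described by a transition matrix $T$, and knowing $T$ is enough to build a statistically consistent classifier (Natarajan et al., 2013; Patrini et al., 2017). However, noisy data alone do not determine $T$.

The usual remedy is to assume *anchor points*, that is, instances whose class is certain (Liu & Tao, 2016). Li et al. (2021) removed this requirement. Their method, VolMinNet, looks for the simplex of minimum volume that encloses the noisy class-posteriors. They proved that this criterion recovers $T$ if the clean class-posteriors are *sufficiently scattered*, and presented this as the mildest assumption available for identifiability and consistency.

**Motivation.** That result leaves two questions open. Is there a mildest assumption at all? And is volume the right principle, or could another principle succeed where volume fails? For two classes there is a canonical answer, the *maximal denoising* of Blanchard et al. (2016). For more classes, the known theorems start from a criterion and give conditions under which it works. They say nothing about criteria that have not been proposed.

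We therefore study all assumptions at once. An assumption is a set of laws of the clean class-posterior that is symmetric in the classes, and $T$ is invertible and diagonally dominant. We ask that the assumption be *identifying*, *monotone* under the addition of instances, *saturated* in the sense that it admits a dense set of shapes, and *stable*. We prove that the minimum-volume assumption has these four properties and contains every other assumption that has them. Hence a monotone, stable, identifying assumption that covers even one distribution on which volume minimization fails must exclude an open set of shapes.

No objective function is postulated. A rule could, a priori, compare simplices in a cyclic way. The main work is to show that the axioms produce an objective, that this objective is the volume, and that the rule attains its *global* minimum.

Section 2 gives the background and Section 3 states the axioms. Section 4 presents the results, Section 5 discusses earlier work, and Section 6 concludes. All proofs are in the appendix.

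## 2 Label-Noise Learning and Posterior Hulls

Let $C\ge2$ be the number of classes and let $n=C-1$. We identify the hyperplane $\{z\in\mathbb R^C:\mathbf 1^\top z=1\}$ isometrically with $\mathbb R^n$. Its affine maps are the matrices with unit column sums. The probability simplex is $\Delta$.

A *body* is a compact convex subset of $\mathbb R^n$ with nonempty interior. It is *smooth* if each boundary point has only one supporting hyperplane. A *simplex* is always $n$-dimensional. Sets converge in the Hausdorff distance. A *minimum simplex* of $K$ is a simplex of least volume containing $K$.

Let $X$ be the instance, $Y$ the clean label and $\tilde Y$ the noisy label. The noise model is
$$P(\tilde{\boldsymbol Y}\mid X)=T\,P(\boldsymbol Y\mid X),\qquad T\in\mathbb T .$$
Here $\mathbb T$ is the set of invertible column-stochastic matrices that are *diagonally dominant*: $T_{jj}>T_{ij}$ for all $i\ne j$. Dominance fixes the order of the columns, so the simplex $T\Delta$ determines $T$.

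Let $\mu$ be the law of the random vector $P(\boldsymbol Y\mid X)$. Its *hull* $K(\mu)\subseteq\Delta$ is the convex hull of its support. The noisy class-posterior has the image law $T\mu$, whose hull is $TK(\mu)$. Noise thus changes the hull only by an affine map. The affine equivalence class of the hull, which we call its *shape*, is observable.

With instances taken from the support, the anchor-point assumption says that $K(\mu)=\Delta$. Sufficient scattering requires that $K(\mu)$ contain the ball inscribed in $\Delta$, together with a condition that excludes ties.

## 3 Axioms for Identifiability Assumptions

**Definition 1 (assumption).** An *assumption* is a set $\mathcal A$ of probability measures on $\Delta$ that is invariant under permutations of the classes. It is *milder* than $\mathcal A'$ if $\mathcal A\supseteq\mathcal A'$.

We consider four properties.

- **(A1) Identifying.** If $\mu,\mu'\in\mathcal A$, $T,T'\in\mathbb T$ and $T\mu=T'\mu'$, then $T=T'$.
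- **(A2) Monotone.** If $\mu\in\mathcal A$, then $(\mu+\nu)/2\in\mathcal A$ for every probability measure $\nu$ on $\Delta$.
- **(A3) Saturated.** Every body is a limit of images of hulls $K(\mu)$, $\mu\in\mathcal A$, under affine bijections.
- **(A4) Stable.** If $\mu_k,\mu\in\mathcal A$, $T_k,T\in\mathbb T$ and $T_kK(\mu_k)\to TK(\mu)$, then $T_k\to T$.

Axiom (A1) is the purpose of making an assumption. Axiom (A2) says that pooling the data with another population does no harm. Every condition of the form "there exist instances such that ..." has this property. Axiom (A4) says that small errors in the noisy posteriors cause small errors in $T$.

Axiom (A3) expresses mildness. The shape is observable, so an assumption that excludes an open set of shapes does more than resolve an ambiguity. It makes a claim that the noisy data can contradict.

For $C\ge3$, the two standard assumptions fail (A3). Anchor points admit only simplices. Under sufficient scattering, the largest ellipsoid in the hull touches the boundary at the vertices of a simplex that is regular in the ellipsoid's metric. This property passes to limits, and the cube does not have it.

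## 4 Theoretical Results

**Definition 2 (minimum-volume assumption).** $\mathcal A_{\rm vol}$ is the set of $\mu$ such that $K(\mu)$ is a body and $\Delta$ is its only minimum simplex.

If $\mu\in\mathcal A_{\rm vol}$, then minimizing $|\det\hat T|$ over $\hat T\in\mathbb T$ subject to $TK(\mu)\subseteq\hat T\Delta$ returns $T$. This is the population criterion of Li et al. (2021). Sufficient scattering is a special case of Definition 2 (Fu et al., 2015; Lin et al., 2015).

**Proposition 1.** *$\mathcal A_{\rm vol}$ satisfies (A1)–(A4).*

Our main result is the converse.

**Theorem 1.** *For every $C\ge2$, every assumption satisfying (A1)–(A4) is contained in $\mathcal A_{\rm vol}$. Hence $\mathcal A_{\rm vol}$ is the mildest assumption with these properties.*

Most of this conclusion does not need stability.

**Theorem 2.** *Let $\mathcal A$ satisfy (A1)–(A3).*

1. *Let $\mu\in\mathcal A$, and suppose that no point of its support has two zero coordinates, as is the case when $K(\mu)$ is smooth. Then $\Delta$ is a minimum simplex of $K(\mu)$.*
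2. *Every body that has $\Delta$ as a minimum simplex is a limit of hulls $K(\mu)$ with $\mu\in\mathcal A$.*

The idea of the proof is as follows. An assumption selects enclosing simplices for each hull. When the hull is deformed, the selected simplex gives a first-order rate of change of the log-volume. The selection can jump between distant simplices. We show that the axioms constrain these jumps so that the rate integrates to zero around generic loops of hulls. A loop through the selected simplex and any competitor then compares their volumes.

The theorems can also be stated for methods. Suppose that a method commutes with affine maps, and keeps its answer when it receives data that the answer already explains.

**Corollary 1.** *Let $\sigma$ assign a simplex $\sigma(K)\supseteq K$ to each $K$ in a dense, affinely invariant family $\mathcal K$ of bodies. Suppose that $\sigma(gK)=g\sigma(K)$ for every affine bijection $g$. Suppose also that every body $K'$ with $K\subseteq K'\subseteq\sigma(K)$ belongs to $\mathcal K$ and has $\sigma(K')=\sigma(K)$. Then $\sigma(K)$ is a minimum simplex of every smooth $K\in\mathcal K$. If $\sigma$ is continuous, it is the unique minimum simplex of every $K\in\mathcal K$.*

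For $C=2$, $\mathcal A_{\rm vol}$ is the mutual irreducibility condition of Blanchard et al. (2016). That condition depends only on the class-conditional distributions. This feature cannot be kept with more classes.

**Corollary 2.** *For $C\ge3$, no assumption satisfying (A1)–(A3) is preserved by all changes of the positive class priors with the class-conditional distributions held fixed.*

Monotonicity and saturation cannot be omitted.

**Proposition 2.** *For every $C\ge2$, Theorem 1 fails without (A2). For $C\ge4$ it fails without (A3), and there is then no mildest assumption.*

Finally, the mildest assumption suffices for learning from samples, with no smoothness or model condition.

**Proposition 3.** *Let $X$ take values in $\mathbb R^d$. There are an estimator $\hat T_N$ and a classifier, computed from $N$ i.i.d. noisy examples, with the following property. Whenever $\mu\in\mathcal A_{\rm vol}$ and $T\in\mathbb T$, we have $\hat T_N\to T$ almost surely, and the clean risk of the classifier tends to the Bayes risk in probability.*

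## 5 Related Works

Earlier results fall into two groups: conditions for identifying label noise, and guarantees for volume minimization.

In the first group, the closest work is that of Blanchard et al. (2016). They show that two distinct contaminated distributions have exactly one decomposition into mutually irreducible classes with total noise level below one. The multiclass version, joint irreducibility (Katz-Samuels et al., 2019), is a sufficient condition of anchor-point type. De Juan et al. (2026) give finite-sample bounds whose bias measures the distance from anchor points. Other approaches use several labels or neighboring instances (Zhu et al., 2021). They use information beyond the law of the posterior and lie outside Definition 1.

In the second group, the criterion goes back at least to Craig (1994). Fu et al. (2015) and Lin et al. (2015) proved identifiability under scattering conditions, and Li et al. (2021) brought this to label noise. Barbarino et al. (2025) proved robustness under an expanded scattering condition. These works show that volume minimization is sufficient. We know of no earlier theorem showing that it is forced.

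Several of our ideas come from elsewhere. Deriving an objective from invariance and independence of irrelevant alternatives is the plan of Nash (1950). Independence alone does not yield an objective in higher dimensions (Peters & Wakker, 1991). Klee (1986) proved that a minimum simplex touches the body at the centroids of its facets; Lemma 3 derives the same property from the axioms. Lemma 5 is a submonotonicity property in the sense of Spingarn (1981). The first step of Lemma 6 is a planar case of the theorem of Saks & Yu (2005) on monotone maps with finite range. Passing from small loops to large ones follows Archer & Kleinberg (2014).

## 6 Discussion and Conclusion

Among assumptions on the law of the clean posterior that are symmetric, identifying, monotone, saturated and stable, the minimum-volume assumption is the mildest. To identify $T\in\mathbb T$ beyond it, one must give up one of these properties or use further information, such as structure in the features or in $T$.

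Our results concern identifiability and consistency. They give no rates or running times, and they do not analyze the penalized training objective of VolMinNet. We do not know whether the support condition in Theorem 2(1) can be removed without assuming (A4).

## A Appendix

The support function of $K$ is $h_K(u)=\max_{z\in K}\langle u,z\rangle$. It is linear under Minkowski combinations $(1-t)K+tK'$.

### A.1 Proof of Proposition 1

We first record two facts.

**(F1)** Every body has a minimum simplex. If $K_k\to K$ are bodies, then any sequence of minimum simplices of the $K_k$ is bounded, and its limit points are minimum simplices of $K$.

Indeed, simplices of bounded volume containing a fixed ball are bounded. Also, with the origin inside $K$, we eventually have $(1-\varepsilon)K\subseteq K_k\subseteq(1+\varepsilon)K$. So the minimum volumes converge.

**(F2)** If $M$ is a minimum simplex of $K$ and $0<t\le1$, then $M$ is the only minimum simplex of $K_t=(1-t)K+tM$.

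Indeed, $K\subseteq K_t\subseteq M$, so a minimum simplex $M'$ of $K_t$ is also one of $K$. Each facet of $M'$ therefore touches $K$. At its outer normal $u$ we get $h_K(u)=h_{M'}(u)\ge h_{K_t}(u)$, and hence $h_M(u)=h_{M'}(u)$. Thus $M\subseteq M'$, and $M=M'$.

If $\mu\in\mathcal A_{\rm vol}$, then $T\Delta$ is the only minimum simplex of $TK(\mu)$. This gives (A1), and with (F1) it gives (A4). Enlarging the hull inside $\Delta$ only removes competitors, which gives (A2). For (A3), map $M$ onto $\Delta$ and take the uniform law on the image of $K_t$ in (F2). ∎

### A.2 Proofs of Theorems 1 and 2

The first lemma shows that diagonal dominance cannot be used to rule out a competing simplex.

**Lemma 1.** *If simplices $S,S'$ have a common interior point, then there are an affine bijection $f$ and $T,T'\in\mathbb T$ with $fS=T\Delta$ and $fS'=T'\Delta$.*

*Proof.* It suffices to number the vertices as $v_j,v'_j$ and find affine functions $\phi_1,\dots,\phi_C$ such that $\phi_j$ is strictly the largest at both $v_j$ and $v'_j$. After a small perturbation, the differences $\phi_i-\phi_C$, $i<C$, have independent linear parts. Then $f_i=1/C+\varepsilon(\phi_i-\frac1C\sum_j\phi_j)$ works for small $\varepsilon>0$.

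We use induction on $n$. If $S=S'$, which includes $n=0$, take the barycentric coordinates. Assume $S\ne S'$. Call a vertex $p$ of $S$ and a vertex $q$ of $S'$ a *cut* if some affine $\psi$ is positive at $p,q$ and negative at all other vertices of both simplices.

Suppose we have a cut whose opposite facets $F,F'$ lie in different hyperplanes. Pick relative interior points $z\in F\setminus\operatorname{aff}F'$ and $z'\in F'\setminus\operatorname{aff}F$. Projection along $z-z'$ maps $F,F'$ to $(n-1)$-simplices with a common interior point. Induction supplies $\phi_2,\dots,\phi_C$, which we pull back. A large multiple of $\psi$ serves as $\phi_1$.

It remains to find such a cut. Let $\Lambda$ be the intersection of the facet hyperplanes common to $S$ and $S'$, with $\Lambda=\mathbb R^n$ if there are none. Let $P,Q$ be the sets of vertices of $S,S'$ in $\Lambda$. Each is an affine basis of $\Lambda$. Any cut with $p\in P$ will do, because the facet opposite to $p$ is not in a common hyperplane.

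We use repeatedly that a cut among the points lying in a face of the joint convex hull extends to all the points. To extend it, subtract a large multiple of a nonnegative affine function that vanishes exactly on that face. The two simplices lie on the same side of each common hyperplane, so a cut of $P,Q$ within $\Lambda$ extends in this way.

Let $Z=\operatorname{conv}(P\cup Q)$. A vertex of $Z$ that belongs to both $P$ and $Q$ gives a cut. This covers $\dim\Lambda=0$. Assume there is no such vertex.

*Case $\dim\Lambda\ge2$.* Suppose first that all vertices of $Z$ belong to one set, say $Q$. A barycentric coordinate of $Q$ then has its maximum over $P$ in $(0,1)$. Perturb it to have distinct values on $P$, and threshold just below that maximum. This gives a cut.

Otherwise some edge of $Z$ joins a point of $P$ to a point of $Q$. A two-dimensional face containing this edge has a second such edge. If one of the two edges contains only one point of $P$ or only one point of $Q$, that endpoint and its nearest neighbor on the edge form a cut. If not, both edges contain two points of each set. The face contains at most three points of each set, so the edges share a point of $P$ and a point of $Q$. Their common vertex then lies in $P\cap Q$, which was excluded.

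*Case $\dim\Lambda=1$.* Write $P=\{a<b\}$ and $Q=\{a'<b'\}$. If the open intervals meet, then $a,a'$ form a cut. Otherwise we may orient $\Lambda$ so that $b\le a'$.

Let $\lambda$ be the barycentric coordinate of $S$ at $a$, and let $y_1,\dots,y_{n-1}$ be those that vanish on $\Lambda$. The remaining vertices of $S'$ can be numbered $q_1,\dots,q_{n-1}$ so that $y_j(q_j)>0$ and $y_i(q_j)=0$ for $i\neq j$. We have $\lambda(a'),\lambda(b')\le0$. Since the interiors of $S$ and $S'$ meet, $\lambda(q_i)>0$ for some $i$. Then $\lambda-L\sum_{j\ne i}y_j-\varepsilon$, with $L$ large and $\varepsilon>0$ small, shows that $a,q_i$ form a cut. ∎

From now on, $\mathcal A$ satisfies (A1)–(A3).

Call $(K,S)$ *admissible* if an affine bijection maps $S$ onto $\Delta$ and $K$ onto some $K(\mu)$ with $\mu\in\mathcal A$. By symmetry, every affine bijection of $S$ onto $\Delta$ then does so. Write $S\in R(K)$ if $K$ is a limit of sets $K_k$ with $(K_k,S)$ admissible.

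The relation $R$ commutes with affine bijections. It is closed: if $S_k\in R(K_k)$, $K_k\to K$ and $S_k$ tends to a simplex $S$, then $S\in R(K)$.

**Lemma 2.** *(a) Every $K(\mu)$ with $\mu\in\mathcal A$ is a body. If $(K,S)$ and $(K',S')$ are admissible, $K\subseteq S'$ and $K'\subseteq S$, then $S=S'$.*

*(b) Let $S\in R(K)$, $S'\in R(K')$ and $K'\subseteq S$. Suppose that each facet half-space of $S'$ either is a facet half-space of $S$ or contains $K$ in its interior. Then $S=S'$.*

*Proof.* (a) If $K(\mu)$ lies in a hyperplane, then affine maps $A\ne I$ arbitrarily close to $I$ fix it pointwise. For $T\in\mathbb T$ with positive entries we get $TA\in\mathbb T$ and $TA\mu=T\mu$, contradicting (A1).

For the second claim, pull the two members of $\mathcal A$ back to laws with hulls $K$ and $K'$. Let $\rho$ be their equal mixture, which is supported in $S\cap S'$. Take $f,T,T'$ from Lemma 1. By (A2), both $T^{-1}f\rho$ and $T'^{-1}f\rho$ belong to $\mathcal A$. By (A1), $T=T'$, so $S=S'$.

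(b) Suppose $S\ne S'$. Choose $z\in S$ lying on the boundaries of the shared half-spaces and on no other facet of $S$. Contract $K'$ and $S'$ slightly toward $z$. The shared half-spaces do not change, and still $S\ne S'$. Now each of $K,K'$ lies in the interior of every unshared half-space of the other simplex. Close admissible approximations of the two pairs contradict (a). ∎

Call $S$ *centered* for $K$ if $K\subseteq S$ and $K$ contains the centroid of every facet of $S$.

**Lemma 3.** *Every $S\in R(K)$ is centered for $K$. On bodies, $R$ is upper semicontinuous and has nonempty compact values.*

*Proof.* Let $F_i=\{z\in\Delta:z_i=0\}$. Let $K,K'$ be hulls of members of $\mathcal A$. We first show that
$$K\cap K'\cap F_i\ne\emptyset. \tag{1}$$
Otherwise there is $w\ne0$ with $w_i=0$ such that $w^\top z>0$ on $K\cap F_i$ and $w^\top z<0$ on $K'\cap F_i$. Define an affine map by
$$(A_tz)_j=(1-tw_j)z_j\quad(j\ne i),\qquad (A_tz)_i=z_i+t\,w^\top z .$$
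Then $(A_t^{-1}z)_i=z_i-t\,w^\top z+O(t^2)$. By compactness, $A_tK\subseteq\Delta$ and $A_t^{-1}K'\subseteq\Delta$ for small $t>0$. Apply Lemma 2(a) to $(K,\Delta)$ and $(A_t^{-1}K',A_t^{-1}\Delta)$. It shows that $A_t$ is a permutation, which is false for small $t>0$. This proves (1).

Let $B$ be the unit ball. By (A3), there are a hull $K_\varepsilon$ of a member of $\mathcal A$ and an affine bijection $g$ with $B\subseteq gK_\varepsilon\subseteq(1+\varepsilon)B$. Put $Q_\varepsilon=K_\varepsilon\cap F_i$.

The set $gQ_\varepsilon$ lies in a hyperplane that misses the interior of $B$. Its diameter is thus at most $\delta=2\sqrt{2\varepsilon+\varepsilon^2}$. Since $g^{-1}B\subseteq\Delta$, the map $g^{-1}$ is a contraction. Hence $\operatorname{diam}Q_\varepsilon\le\delta$.

By (1) and symmetry, $Q_\varepsilon$ meets $\Pi Q_\varepsilon$ for each permutation $\Pi$ fixing $i$. So $\|z-\Pi z\|\le2\delta$ for $z\in Q_\varepsilon$. Averaging over $\Pi$ shows that
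$$Q_\varepsilon\text{ lies within }2\delta\text{ of the centroid of }F_i. \tag{2}$$
By (1), the hull of every member of $\mathcal A$ meets $Q_\varepsilon$. Letting $\varepsilon\to0$ shows that it contains the centroid. This passes to limits and proves the first claim.

The vertices of a simplex are $v_j=\sum_ic_i-nc_j$, where the $c_i$ are the facet centroids. So if $K_k$ tends to a body $K$, any centered simplices of the $K_k$ are bounded. Their limit points contain $K$ and are therefore simplices. The remaining claims follow from (A3) and the closedness of $R$. ∎

For $C=2$, Lemma 3 says that every member of $\mathcal A$ has hull $\Delta$, and both theorems follow. Assume from now on that $n\ge2$.

**Notation.** For a simplex $S$, let $u_i$ be the outer unit normals of its facets and $c_i$ their centroids. Let $a_i>0$ be the area of facet $i$ divided by $\operatorname{vol}S$. For a function $\varphi$ on the sphere and an affine vector field $V$, put
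$$\omega_S(\varphi)=\sum_ia_i\varphi(u_i),\qquad \theta_i(V)=\langle u_i,V(c_i)\rangle .$$
The divergence theorem gives
$$\sum_ia_i\theta_i(V)=\operatorname{tr}V, \tag{3}$$
where the trace is that of the linear part. Thus any two simplices satisfy $\sum_i a_i\theta_i=\sum_j a'_j\theta'_j$. Call them *transversal* if, up to scale, this is the only linear relation among the $2C$ functionals $\theta_i,\theta'_j$.

Let $\mathcal P$ be the space of polynomials of degree at most $s$ restricted to the sphere, where $s\ge4C$. Let $D=\dim\mathcal P$. For $h\in\mathcal P$, let $x_h(u)$ be the gradient at $u$ of the $1$-homogeneous extension of $h$. The vectors $x_h(u)$ can be prescribed arbitrarily at any $2C$ distinct directions. To do so, use affine functions multiplied by products of the polynomials $\|\cdot-u'\|^2$.

Let $\Omega\subset\mathcal P$ consist of those $h$ whose extension has positive definite Hessian on every tangent space of the sphere. This set is open, convex and semialgebraic. Its elements are support functions of smooth, strictly convex bodies, which we identify with them. The point $x_h(u)$ is the unique point of the body with outer normal $u$. So $S$ is centered for $h$ exactly when $x_h(u_i)=c_i$ for all $i$.

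As $s$ grows, these bodies approximate every body. Indeed, bodies with $C^\infty$ support functions and positive curvature are dense (Schneider, 2014, §3.4), and polynomials are dense in $C^2$.

Call $h\in\Omega$ *regular* if it has finitely many centered simplices and any two distinct ones are transversal. We use standard facts on semialgebraic sets: the dimension formula for fibres, and decomposition into finitely many smooth cells (Bochnak et al., 1998, Chapters 2 and 9). Simplices are parametrized by their vertices.

**Lemma 4.** *The non-regular elements of $\Omega$ form a semialgebraic set of dimension at most $D-2$.*

*Proof.* Let $\Sigma$ be the semialgebraic set of triples $(h,S,S')$ with $S\ne S'$ both centered for $h\in\Omega$. Suppose $S,S'$ have exactly $k$ normals in common. They then share the corresponding half-spaces and centroids, so $k\le n$. For fixed $S,S'$, the function $h$ lies in an affine subspace of codimension $n(2C-k)$.

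*Case $k\ge1$, $n=2$.* Choose affine coordinates in which $S$ has vertices $(\pm1,0),(0,1)$ and $S'$ has vertices $(\pm a,0),(e,b)$, with $a,b>0$. Since $S$ contains the side midpoints of $S'$, we have $a+b+|e|\le2$. Since $S'$ contains $(\pm\frac12,\frac12)$, we have $1/a+1/b\le2$. Adding these gives $a=b=1$ and $e=0$. So this case does not occur.

*Case $k\ge1$, $n\ge3$.* Fix $S$ and the set $I$ of shared facets. Each vertex $v'_j$ lies in the intersection of the hyperplanes indexed by $I\setminus\{j\}$. This leaves $n(C-k)$ parameters for $S'$.

Fix $i\in I$. The direction spaces of these intersections, for $j\ne i$, span $u_i^\perp$. Hence the condition $\frac1n\sum_{j\ne i}v_j'=c_i$ imposes $n-1$ independent linear equations. This part of $\Sigma$ has dimension at most
$$nC+n(C-k)-(n-1)+D-n(2C-k)=D-n+1\le D-2 .$$

*Case $k=0$.* Pairs of simplices have $2nC$ parameters, so this part has dimension at most $D$. We show that non-transversal pairs have codimension at least two among all pairs.

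Let $\ell_i=-\frac{a_i}{n}\langle u_i,\cdot\rangle$ be the linear part of the $i$th barycentric coordinate of $S$. A linear relation has the form
$$\sum_i\alpha_i\ell_i(V(c_i))=\sum_j\beta_j\ell'_j(V(c'_j))\quad\text{for all }V.$$
Constant fields give $\sum\alpha_i\ell_i=\sum\beta_j\ell'_j=:\xi$. Therefore $\alpha_i=\xi(v_i)+\alpha_0$ and $\beta_j=\xi(v'_j)+\beta_0$ for constants $\alpha_0,\beta_0$. If $\xi=0$, then (3) gives $\alpha_0=\beta_0$, which is the known relation.

So for a non-transversal pair there is $\xi\ne0$ such that $\Theta_S(V)=\Theta_{S'}(V)$ for all traceless linear $V$, where
$$\Theta_S(V)=\sum_i\xi(v_i)\,\ell_i(Vc_i).$$
Fix $S$ and a simplex $S_0$ with centroid $0$. Let $S'=w+rS_0$, with $(w,r)\in\mathbb R^n\times(0,\infty)$. The condition becomes
$$\xi(Vw)+r\,\Theta_{S_0}(V)=\Theta_S(V)\quad\text{for all traceless linear }V. \tag{4}$$
For fixed $\xi$, this is a linear system in $(w,r)$. Since $n\ge2$, $r$ determines $w$. The solution set is thus at most a line.

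Suppose there are two solutions. Subtracting them gives $\Theta_{S_0}(V)=\xi(Vw_0)$ for some $w_0$ and all traceless $V$. Let $v_j,c_j,\ell_j$ now refer to $S_0$. Then the operator
$$y\mapsto\sum_j\xi(v_j)\ell_j(y)c_j-\xi(y)w_0$$
is a multiple of the identity. We have $c_j=-v_j/n$ and $y=\sum_j\ell_j(y)v_j$. So for some constant $\kappa$,
$$\sum_j(\xi(v_j)-\kappa)\,\ell_j(y)\,v_j=0\qquad(y\in\ker\xi).$$
These coefficients sum to $\xi(y)=0$, and the only linear relation among the $v_j$ is $\sum v_j=0$. Hence every coefficient vanishes. The values $\xi(v_j)$ are not all equal, so some $\ell_j$ vanishes on $\ker\xi$. That is, $\xi$ is proportional to some $\ell_j$.

Up to scale, $\xi$ has $n-1$ parameters. System (4) has at most one solution, except for $C$ values of $\xi$ that give at most a line. The non-transversal $(w,r)$ therefore form a set of dimension at most $n-1$ in $\mathbb R^{n+1}$. This is the required codimension.

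We have shown that $\dim\Sigma\le D$, and that the non-transversal triples have dimension at most $D-2$. Finally, if $h$ has infinitely many centered simplices, its fibre in $\Sigma$ has dimension at least two. Such $h$ also form a set of dimension at most $D-2$. ∎

**Lemma 5.** *Let $h$ be regular. Let $h_k\to h$ and $h'_k=h_k+\varepsilon_k\varphi_k$ in $\Omega$, with $\varepsilon_k>0$, $\varepsilon_k\to0$ and $\varphi_k\to\varphi$. If $S_k\in R(h_k)$ tends to $S$ and $S'_k\in R(h'_k)$ tends to $S'$, then $\omega_{S'}(\varphi)\le\omega_S(\varphi)$.*

*Proof.* Suppose not. Then $S\ne S'$, and both are centered for $h$, so they are transversal. Define $\gamma>0$ by
$$\gamma\,(\omega_S(1)+\omega_{S'}(1))=\omega_{S'}(\varphi)-\omega_S(\varphi).$$
This is the one compatibility condition for the equations
$$\varphi(u_i)+\theta_i(V)=-\gamma,\qquad \varphi(u'_j)+\theta'_j(V)=\gamma\qquad(\text{all }i,j).$$
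By transversality they have a solution $V$.

Let $g_k=\mathrm{id}+\varepsilon_kV$, and let $K_k,K_k'$ be the bodies of $h_k,h_k'$. Uniformly in $u$,
$$h_{g_kK'_k}(u)-h_k(u)=\varepsilon_k\big(\varphi(u)+\langle u,V(x_h(u))\rangle\big)+o(\varepsilon_k).$$
For large $k$ this is negative at the normals of $S_k$ and positive at the normals of $g_kS'_k$. So $g_kK'_k\subseteq S_k$, and $K_k$ lies in the interior of $g_kS'_k$. Lemma 2(b) gives $S_k=g_kS'_k$. In the limit $S=S'$, a contradiction. ∎

For bodies $K,K'$, define
$$J(K,K')=\int_0^1\ \max_{S\in R((1-t)K+tK')}\omega_S(h_{K'}-h_K)\,dt .$$
By Lemma 3, the integrand is locally bounded and upper semicontinuous in $(t,K,K')$. By Fatou's lemma, $J$ is upper semicontinuous.

**Lemma 6.** *For all bodies $K_0,K_1,\dots,K_r=K_0$, we have $\sum_{j<r}J(K_j,K_{j+1})\ge0$.*

*Proof.* Fix an affine two-dimensional plane in $\mathcal P$ that contains only a finite set $E$ of non-regular elements of $\Omega$. Let $U$ be its intersection with $\Omega$. For $p\in U$, let $\Phi(p)$ be the set of forms $\omega_S$, $S\in R(p)$, restricted to the directions of the plane.

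The map $\Phi$ is upper semicontinuous with nonempty compact values. At $p\notin E$, the set $\Phi(p)$ is finite, and Lemma 5 gives the following property.

**(M)** Suppose that $p_k\neq p'_k$ both tend to $p$ and that the unit direction of $p'_k-p_k$ tends to $y$. If $f_k\in\Phi(p_k)$ tends to $f$ and $f'_k\in\Phi(p'_k)$ tends to $f'$, then $f'(y)\le f(y)$.

Apply (M) with $p_k=p$. As $t\downarrow0$, all values $f(y)$ with $f\in\Phi(p+ty)$ tend to $\min_{f\in\Phi(p)}f(y)$. As $t\uparrow0$ they tend to the maximum. So on a segment with direction $y$, the points where these values differ by at least a given $\eta>0$ can accumulate only at $E$. The tangential component of $\Phi$ is thus single-valued off a countable set.

Each oriented triangle in $U$ therefore has a well-defined *circulation*, namely the sum of $J$ over its sides. Circulation is additive under subdivision. Steps 1–4 show that it is always zero.

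*Step 1: small triangles.* Let $\tau\subset U\setminus E$ be a closed triangle, subdivided into $m^2$ congruent triangles similar to it. We claim that their circulations are uniformly $o(1/m)$.

Otherwise there are subtriangles $p_k+\tau_0/m_k$, with $m_k\to\infty$ and $p_k\to p\in\tau$, whose circulations exceed $c/m_k$ in absolute value for some $c>0$. Here $\tau_0$ is a fixed translate of $\tau$ or $-\tau$. Pass to a subsequence along which the graphs of $y\mapsto\Phi(p_k+y/m_k)$ over $\tau_0$ converge. The limit is the closed graph of a map $\Phi_\infty$ with nonempty values in the finite set $\Phi(p)$. By (M),
$$(f'-f)(y'-y)\le0\qquad\text{for }f\in\Phi_\infty(y),\ f'\in\Phi_\infty(y').$$

For $f\ne f'$, the set of $y$ with $f,f'\in\Phi_\infty(y)$ therefore lies in a level line of $f'-f$. These finitely many lines cut $\tau_0$ into polygons. By connectedness, $\Phi_\infty$ is a single constant form in the interior of each. The forms of two adjacent polygons agree in the direction of their common side. Summing over the polygons shows that $\Phi_\infty$ has circulation zero.

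On $\partial\tau_0$, the tangential component of $\Phi_\infty$ is single-valued except at finitely many points. At all other points, the rescaled tangential components converge to it. By dominated convergence, $m_k$ times the circulation tends to zero, a contradiction.

*Step 2: removing curves.* Let $G$ be the set of points having a neighborhood in which all triangles have circulation zero. By subdivision, every triangle contained in $G$ has circulation zero.

Let $W\subseteq U\setminus E$ be open. Suppose that every compact part of $W\setminus G$ is covered by finitely many curves of finite length. Then $W\subseteq G$. Indeed, for a triangle in $W$, only $O(m)$ of its $m^2$ subtriangles meet these curves. By Step 1 their total circulation is $o(1)$, and the others contribute zero.

*Step 3: generic points.* Over $U\setminus E$, the centered simplices form a semialgebraic family with finite fibres. So there is a relatively closed semialgebraic set $Z\supseteq E$ in $U$, of dimension at most one, off which they are locally given by finitely many $C^1$ semialgebraic maps $S_a$. Put $f_a=d\log\operatorname{vol}S_a$. After enlarging $Z$, any two of these forms either coincide near a given $p\notin Z$ or differ at $p$.

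We have $f_a=\omega_{S_a}$ on the plane. To see this, note that the derivative of the volume is the sum of the facet areas times the normal velocities at the centroids. Facet $i$ lies in the hyperplane $\langle u_i,z\rangle=h(u_i)$. When $h$ moves in direction $\varphi$, its normal velocity at $c_i$ is
$$\varphi(u_i)+\langle x_h(u_i)-c_i,\dot u_i\rangle=\varphi(u_i).$$

Fix $p\notin Z$, discard duplicate forms, and take a small disc $W$ around $p$. For $a\ne b$, let
$$Z_{ab}=\{q\in W: f_a(q),f_b(q)\in\Phi(q)\}.$$
Apply (M) twice, exchanging $a$ and $b$. It shows that every limit direction of chords of $Z_{ab}$ shrinking to $p$ lies in the line $\ker(f_a(p)-f_b(p))$. If $W$ is small enough, each $Z_{ab}$ is therefore contained in a Lipschitz graph.

Near a point of $W$ outside all the $Z_{ab}$, upper semicontinuity shows that $\Phi$ equals a single exact form $f_a$. That point belongs to $G$. By Step 2, $W\subseteq G$. Hence $U\setminus Z\subseteq G$.

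*Step 4: all points.* Bounded parts of $Z$ are covered by finitely many curves of finite length. Step 2 gives $U\setminus E\subseteq G$. For an arbitrary triangle in $U$, only $O(1)$ subtriangles meet $E$, and each has circulation $O(1/m)$. So every triangle in $U$ has circulation zero.

*Step 5: arbitrary bodies.* Take $s$ large and approximate the $K_j$ by $h_j\in\Omega$, with $h_r=h_0$. Choose a plane containing each triangle $(h_0,h_j,h_{j+1})$. By Lemma 4 and the dimension formula, almost every translate of such a plane contains only finitely many non-regular points.

After a small common translation of the $h_j$, all these triangles thus have circulation zero. Adding them gives $\sum_jJ(h_j,h_{j+1})=0$. The lemma follows from the upper semicontinuity of $J$. ∎

**Lemma 7.** *Let $S\in R(K)$, where the body $K$ meets no face of $S$ of dimension at most $n-2$. Then $S$ is a minimum simplex of $K$.*

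*Proof.* Let $K_t=(1-t)K+tS$ with $0<t\le1$, and let $S'\in R(K_t)$. Consider a facet of $S'$ with outer normal $u$. It touches $K_t$.

If $h_K(u)<h_S(u)$, then $K$ lies in the interior of its half-space. If $h_K(u)=h_S(u)$, then $K$ meets the face of $S$ with outer normal $u$. That face must be a facet, so the half-space is shared with $S$. Since $K_t\subseteq S$, Lemma 2(b) gives $S'=S$. Also $\omega_S(h_S-h_K)=0$, because each facet of $S$ touches $K$. Hence
$$J(K,S)=J(S,K)=0. \tag{5}$$

Let $M\supseteq K$ be any simplex. The weights $a_i$ are positive and $h_K\le h_M$, so
$$J(M,K)\le0. \tag{6}$$

Since $R$ is nonempty on the ball and commutes with affine maps, there is an ellipsoid $L$ with $S\in R(L)$. Choose a smooth path of affine bijections $g_t$ with $g_0=\mathrm{id}$ and $g_1S=M$. Such a path exists because the vertices of $M$ can be ordered with either orientation. Put $L_t=g_tL$, so that $M\in R(L_1)$. Ellipsoids are smooth, so (5) applies to them and gives
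$$J(S,L_0)=J(L_1,M)=0. \tag{7}$$

Let $V_t=\dot g_t\circ g_t^{-1}$, and let $x_t(u)$ be the point of $L_t$ with outer normal $u$. Uniformly in $t$ and $u$,
$$h_{L_{t+1/m}}(u)-h_{L_t}(u)=m^{-1}\langle u,V_t(x_t(u))\rangle+O(m^{-2}).$$
A centered simplex of any body on the segment from $L_t$ to $L_{t+1/m}$ has $c_i=x_t(u_i)+O(1/m)$. Its weights $a_i$ are uniformly bounded. By (3), $J(L_t,L_{t+1/m})=m^{-1}\operatorname{tr}V_t+O(m^{-2})$. Therefore
$$\sum_{j<m}J(L_{j/m},L_{(j+1)/m})\ \longrightarrow\ \int_0^1\operatorname{tr}V_t\,dt=\log\frac{\operatorname{vol}M}{\operatorname{vol}S}. \tag{8}$$

Apply Lemma 6 to the loop $K,S,L_0,L_{1/m},\dots,L_1,M,K$, and let $m\to\infty$. By (5)–(8), $\operatorname{vol}M\ge\operatorname{vol}S$. ∎

**Proof of Theorem 2.** If no point of the support has two zero coordinates, then no point of the hull does. So part 1 follows from Lemma 7.

For part 2, let $M$ be a minimum simplex of a body $K$. Suppose first that it is the only one. Take smooth bodies $K_k\to K$ and $S_k\in R(K_k)$. By Lemma 7, $S_k$ is a minimum simplex of $K_k$. By (F1), $S_k\to M$, so $M\in R(K)$. In general, apply this to $K_t$ from (F2) and let $t\to0$. We conclude that
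$$M\in R(K)\quad\text{for every minimum simplex }M\text{ of every body }K. \tag{9}$$
Taking $M=\Delta$ proves part 2. ∎

**Proof of Theorem 1.** Let $\mu\in\mathcal A$, and let $M$ be a minimum simplex of the body $K=K(\mu)$. By Lemma 1, there is $f$ with $f\Delta=T\Delta$ and $fM=T'\Delta$, where $T,T'\in\mathbb T$.

The map $T^{-1}f$ is a permutation. So $\mu'=T^{-1}f\mu$ belongs to $\mathcal A$, and $TK(\mu')=fK$. The map $T'^{-1}f$ sends $M$ onto $\Delta$. By (9), there are $\mu_k\in\mathcal A$ with $T'K(\mu_k)\to fK$.

Axiom (A4) gives $T'=T$, and hence $M=\Delta$. Thus $\mu\in\mathcal A_{\rm vol}$. Proposition 1 completes the proof. ∎

### A.3 Proofs of Corollaries 1 and 2

For Corollary 1, let $\mathcal A=\{\mu:K(\mu)\in\mathcal K,\ \sigma(K(\mu))=\Delta\}$. Equivariance gives symmetry and $\sigma(TK(\mu))=T\Delta$, and hence (A1). The second hypothesis gives (A2), density gives (A3), and continuity gives (A4). Apply Theorems 2 and 1.

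For Corollary 2, a change of priors sends each posterior $z$ to $Bz/\mathbf 1^\top Bz$, where $B$ is a positive diagonal matrix. Every such $B$ arises, and the hull is transformed by the same map. Since $C\ge3$, we can choose $B$ so that this map moves the centroid of $F_i$. By (2), the image of $K_\varepsilon$ misses that centroid for small $\varepsilon$. By Lemma 3, it is not the hull of a member of $\mathcal A$. ∎

### A.4 Proof of Proposition 2

Contract every member of $\mathcal A_{\rm vol}$ by the factor $1/2$ about the centroid of $\Delta$. As in Section A.1, the resulting assumption satisfies (A1), (A3) and (A4). It is disjoint from $\mathcal A_{\rm vol}$.

Now let $n\ge3$, fix $0<c<1/n$, and put $L=\{z\in\Delta:z_C\le c\}$. Let $\mathcal A$ consist of the laws whose hull contains a permuted copy of $L$. It is monotone.

Call the image of $L$ under an affine bijection $\Delta\to S$ a *layer* of $S$. It is a neighborhood in $S$ of one facet. We claim that if $Z=S\cap S'$ contains a layer of $S$ and a layer of $S'$, then $S=S'$. Let $F,F'$ be the corresponding facets. Then $Z$ coincides with $S$ near $F$ and with $S'$ near $F'$. So both are facets of $Z$.

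Suppose $F,F'$ share a vertex. The tangent cones of $S$ and $S'$ at that vertex coincide. Each of $F,F'$ spans $n-1$ of the $n$ edges of this cone. Since $n\ge3$, they share an edge of $Z$, and hence a second vertex. The tangent cones at two vertices determine a simplex, so $S=S'$.

Otherwise $F\cap F'=\emptyset$. Let $W,W'\in\mathbb R^{C\times n}$ list the vertices of $F,F'$, and let $v,v'$ be the remaining vertices of $S,S'$. Then
$$W'=WA+v\,t^\top,\qquad W=W'A'+v'\,t'^\top,$$
where $A,A'$ are nonnegative with all column sums below one. Hence
$$W(I-AA')=v\,t^\top A'+v'\,t'^\top.$$
The left side has rank $n\ge3$ and the right side has rank at most two. This contradiction proves the claim.

The claim gives (A1). For (A4), let $T_*$ be a limit point of the $T_k$. The set $T_*\Delta$ contains the body $TK(\mu)$, so it is a simplex. One of its layers lies in $TK(\mu)$. By the claim $T_*\Delta=T\Delta$, and dominance gives $T_*=T$.

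Finally, $L$ misses the centroid of $F_1$. By Lemma 3, $\mathcal A$ is contained in no assumption satisfying (A1)–(A3). In particular, $\mathcal A\not\subseteq\mathcal A_{\rm vol}$. Any assumption containing $\mathcal A_{\rm vol}$ satisfies (A3). So no identifying, monotone assumption contains both $\mathcal A$ and $\mathcal A_{\rm vol}$. ∎

### A.5 Proof of Proposition 3

Consider the half-open dyadic cubes of side at most one that contain at least $\sqrt N$ sample instances. Let $\hat K_N$ be the convex hull of the noisy-label frequency vectors of these cubes. Put $\tilde K=TK(\mu)$.

Any two cubes are nested or disjoint, so they cut out at most $2N$ nonempty subsets of the sample. Condition on the instances. The mean of each frequency vector lies in $\tilde K$. By Hoeffding's inequality, all their coordinates are within $N^{-1/8}$ of their means, except with probability at most $4NC\exp(-2N^{1/4})$. By the Borel–Cantelli lemma, $\hat K_N$ almost surely lies within $o(1)$ of $\tilde K$.

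Conversely, each cube $Q$ of positive probability is eventually used, and its frequency vector tends to $P(\tilde{\boldsymbol Y}\mid X\in Q)$. By martingale convergence, these limits approximate every point of the support of $T\mu$. Hence $\hat K_N\to\tilde K$ almost surely.

Let the columns of $\hat T_N$ be the vertices of a minimum simplex of $\hat K_N$, ordered to maximize the trace. Put $\hat T_N=I$ if $\hat K_N$ is not a body. By (F1) and diagonal dominance, $\hat T_N\to T$ almost surely.

Let $\hat\eta_N$ be a nearest-neighbor estimate of the noisy class-posterior, with $\lceil\sqrt N\rceil$ neighbors and random tie-breaking. It is consistent in $L^1(P_X)$ for every distribution (Stone, 1977). So $\hat T_N^{-1}\hat\eta_N$ tends to the clean class-posterior in $L^1(P_X)$, in probability. Predict the class with the largest estimated coordinate. The excess clean risk is at most twice the $L^1$ error, and so tends to zero in probability. ∎
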